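\documentclass[letterpaper,12pt]{article}

\title{Bounding the Integer Programming Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\width}{width}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that the gap between an integer program and its linear relaxation
is at most the largest maximal minor of the constraint matrix augmented by
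the cost vector, provided the lattice width of the columns exceeds a constant
that depends only on the number of equations. The number of variables is
arbitrary. Under the same hypothesis we prove the conjecture that Graver
basis elements are convex combinations of determinantal circuits.
For a fixed number of equations, and with no hypothesis on width, we
determine the worst-case gap asymptotically in the size of the entries.
\end{abstract}

\section{Introduction}

Let $A$ be a $d\times n$ integer matrix of rank $d$, with $1\le d<n$, and let
$c\in\qq^n$. For $b\in\zz^d$ we have the integer program
\begin{equation}
\label{ip}
{\rm Minimize}\quad c\cdot z\quad\hbox{subject to}\quad
Az=b,\ z\ge 0,\ z\in\zz^n .
\end{equation}
Its optimal value exceeds that of the linear relaxation by a nonnegative
amount. The maximum of this amount, over all $b$ for which (\ref{ip}) has an
optimum, is denoted $\gap(A,c)$. Ho\c{s}ten and Sturmfels \cite{HS} expressed it in terms
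of an irreducible decomposition, and showed that it is computable in polynomial time
when $n$ is fixed. We ask how large it can be.

Let $D(A)$ be the largest absolute value of a $d\times d$ minor of $A$.
The algorithm in \cite{HS} relies on two classical estimates. One is the
proximity theorem of \cite{CGST}, which gives
$\gap(A,c)\le nD(A)\|c\|_1$. The other is \cite[Theorem 4.7]{St}, which gives
$\|g\|_1\le (n-d)(d+1)D(A)$ for all $g$ in the \emph{Graver basis} of $A$.
This is the set of nonzero integer vectors in $\ker(A)$ that are not
sums of two such vectors in a common orthant. It contains every reduced
Gr\"obner basis of the toric ideal of $A$.

The factors $n$ and $n-d$ have long been suspected to be unnecessary.
In 1995 Ho\c{s}ten and Sturmfels expected the bound $(d+1)D(A)$; see
\cite[\S 6]{Ho}. For proximity the question is raised in \cite{PWW}.
The following formulation covers both problems. Any $d+1$ columns of $A$
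give, by Cramer's rule, a vector in $\ker(A)$ whose entries are
$d\times d$ minors up to sign. We call these vectors and their negatives the
\emph{determinantal circuits}, and write $\CC(A)$ for their convex hull. The
support function of this polytope is
$$ \Delta(A,c)\ :=\ \max_{|J|=d+1}\,
\left|\det\begin{pmatrix}A_J\\ c_J\end{pmatrix}\right| . $$
The conjecture states that $\CC(A)$ contains the Graver basis; see
\cite[\S 1]{KX} for its history and status.

We prove it for all sufficiently wide matrices. Define
$\width(A)$ as the minimum of $\max_j v_j-\min_j v_j$ over the non-constant
integer vectors $v$ in the row space of $A$, or as $0$ if there are none.
This is the lattice width of the convex hull of the columns, with respect to
the lattice they generate.

\begin{thm}
\label{wide}
For each $d$ there is a constant $W(d)$ such that the following holds for
every $n$ and every $d\times n$ integer matrix $A$ of rank $d$ with $\width(A)\ge W(d)$.
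\begin{itemize}
\item[(a)] $\gap(A,c)\le\Delta(A,c)$ for every cost vector $c$.
\item[(b)] Every element $g$ of the Graver basis lies in $\CC(A)$.
\item[(c)] If (\ref{ip}) is feasible and $x^*$ is an optimal vertex of its
relaxation, then some optimal solution $z$ of (\ref{ip}) satisfies $z-x^*\in\CC(A)$.
\end{itemize}
In particular, $g$ and $z-x^*$ have $\ell_\infty$-norm at most $D(A)$ and
$\ell_1$-norm at most $(d+1)D(A)$.
\end{thm}

Without the hypothesis on width, smaller minors enter the bound.
Let $\delta(A,c)$ be the largest absolute value of a minor of $\binom{A}{c}$
that uses the row $c$ and fewer than $d$ rows of $A$.

\begin{thm}
\label{general}
For each $d$ there is a constant $K(d)$ such that every $d\times n$ integer
matrix $A$ of rank $d$ and every $c$ satisfy
$$ \gap(A,c)\ \le\ \max\bigl\{\,\Delta(A,c),\ K(d)\,\delta(A,c)\,\bigr\}. $$
\end{thm}

The conjecture was proved for $d=1$ by Sissokho \cite{Si}. Kuhlmann and Xu
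\cite{KX} obtained (c) for $d=1$ and the sharp $\ell_\infty$-bounds for
$d=2$, with no condition on width. They leave the statements about $\CC(A)$
open for $d\ge2$. For general matrices, the factor $n$ of \cite{CGST} was
lowered to about $4n/9$ in \cite{CKPW}. It can be traded for a factor
that grows with $D(A)$, using sparsity \cite{LPSX}, or for one that is
at least exponential in $d$, using the Steinitz lemma \cite{DGS,EW}. A bound in
terms of $\det(AA^T)$ appears in \cite{AAJO}. In Theorem \ref{wide} the
factor is one.

We do not settle the conjecture for narrow matrices, a class that includes all
zero-one matrices. Also, our proof is by compactness, and we give no
values for $W(d)$ and $K(d)$.

In Section 2 we deduce both theorems from a statement about lattices.
That statement is proved in two stages. Section 3 shows that, in a potential
counterexample, the normalized cost function is close to an integer-valued functional $f$.
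Section 4 shows that certain linear programs on the slices $f=0$ and
$f=1$ then have integral optima. This turns the approximation into an exact
inequality. In Section 5 we derive the worst-case asymptotics and
give an application to statistics.

\smallskip

A small example shows that the factor one is best possible. Take
$$ A=\left[\begin{array}{ccc}1&1&1\\0&1&M\end{array}\right],\qquad
c=\left[\begin{array}{ccc}0&1&0\end{array}\right]. $$
Here $\width(A)=D(A)=\Delta(A,c)=M$, and the Graver basis is
$\pm(1-M,M,-1)$. The point $(0,M-1,0)$ is the only integer point in its
fiber, while the relaxation has value zero. So $\gap(A,c)\ge M-1$.

\section{The gap bound for lattices}

Let $\LL\subset\zz^n$ be a lattice of rank $n-d$, with real span $\LL_\rr$.
We call $d\ge0$ its \emph{corank}. Put $\Gamma=\zz^n/\LL$, and let $a_j\in\Gamma$ be
the class of the unit vector $e_j$. We refer to indices $j$ as columns, and
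write $\langle B\rangle$ for the subgroup generated by $\{a_j: j\in B\}$.
The terms \emph{independent set} and \emph{basis} refer to
$\Gamma\otimes\rr\cong\rr^d$. For independent $B$, let $\ind(B)$ be the
order of the torsion subgroup of $\Gamma/\langle B\rangle$. This number does not
decrease when $B$ is enlarged. For a basis $B$, it is the absolute value of the
complementary maximal minor of a lattice basis of $\LL$.
Let $D=D(\LL)$ be the maximum of $\ind(B)$.

For a basis $B$ and $j\notin B$, let $r^{B,j}$ be the vector of $\LL_\rr$ that is
supported on $B\cup j$ and has $j$-th entry $\ind(B)$. The vectors
$\pm r^{B,j}$ are the \emph{determinantal circuits} of $\LL$. By Cramer's rule,
a nonzero $i$-th entry of $r^{B,j}$ equals $\pm\ind(B\cup j\setminus i)$.
Comparing $j$-th entries shows that
\begin{equation}
\label{mult}
r^{B,j}\ =\ [\Gamma:\langle B\cup j\rangle]\cdot r ,
\end{equation}
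where $r$ generates the lattice $\LL\cap\zz^{B\cup j}$. We call such
vectors $r$ \emph{circuits}. Every nonnegative vector in $\LL_\rr$ is a
nonnegative combination of nonnegative circuits.

For a linear functional $w$ on $\LL_\rr$, let $\|w\|$ be its maximum on the
determinantal circuits. Every $x\in\LL_\rr$ equals
$\sum_{j\notin B}x_jr^{B,j}/\ind(B)$. Taking $\ind(B)=D$, we see that
$w$ has a representation
\begin{equation}
\label{gauge}
w(x)=\sum_j w_jx_j\qquad\hbox{with}\quad |w_j|\le\|w\|/D\quad\hbox{for all } j.
\end{equation}
The symbols $w_j$ always refer to such a representation.

Call $x\in\LL_\rr$ \emph{flat} if $\sum_{j\notin B}|x_j|\le\ind(B)$ for some
independent set $B$ with $|B|<d$. By extending $B$ to a basis, we see that flat
vectors are convex combinations of determinantal circuits. Let $\|w\|_\flat$ be
the maximum of $w$ on flat vectors, and put $\|w\|_\flat=0$ if $d=0$.
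Changing the sign of a coordinate preserves $\|w\|$ and $\|w\|_\flat$.
Neither increases when $\LL$ is replaced by $\LL\cap\zz^S$ for a set $S$ of
columns, and neither does the corank.

\begin{thm}
\label{lattice}
For each $d$ there is a constant $K(d)$ with the following property.
Let $\LL$ have corank at most $d$, and suppose that $\|w\|\le1$ and
$\|w\|_\flat\le1/K(d)$. If $y\in\LL_\rr$ is nonnegative and $w(y)\ge1$, then
there is $x\in\LL$ with
$$ 0\le x\le\lceil y\rceil\qquad\hbox{and}\qquad 0<w(x)\le 1 . $$
\end{thm}

\begin{ex} $(d=0)$
Here $\Gamma$ has order $D$ and $|w_j|\le1/D$. The vector $\lceil y\rceil$
contains at least $D$ unit vectors of positive weight, counted with multiplicity.
Among any $D$ of them, some nonempty subcollection sums to zero in $\Gamma$.
This is the usual pigeonhole argument for Gomory's group problem. \qed
\end{ex}

\begin{lemma}
\label{norms}
Let $\LL=\ker(A)\cap\zz^n$ and $w\in\rr^n$. Then
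$$ \|w\|\le\Delta(A,w),\qquad \|w\|_\flat\le\delta(A,w),\qquad
\width(A)\cdot\|w\|_\flat\le 2\,(d!)^2\,\|w\| . $$
\end{lemma}

\begin{proof}
If $B$ is independent, then $\ind(B)$ divides every $|B|\times|B|$ minor
of $A_B$. This gives the first inequality. Let $x$ be flat with respect to $B$,
and choose a set $R$ of $|B|$ rows with $\det A_{R,B}\ne0$. Since $Ax=0$,
$$ w(x)\cdot\det A_{R,B}\ =\ \sum_{j\notin B}x_j
\det\begin{pmatrix}A_{R,B}&A_{R,j}\\ w_B&w_j\end{pmatrix}. $$
So $|w(x)|$ is at most the largest absolute value of the minors on the right. This is
the second inequality.

The same argument applies to any $d$ independent integer vectors
$v_1,\dots,v_d$ in the row space, and to any representation of $w$.
Choose the $v_i$ to attain the successive minima $M_i$ of the $\ell_\infty$-norm.
Use the coordinates in a basis of index $D$ on the row space. Then the integer vectors
form a lattice of covolume $D$, and the unit ball contains the standard
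cross-polytope. By Minkowski's second theorem, $M_1\cdots M_d\le d!\,D$.

We may assume $\width(A)>0$. If the all-ones vector is in the row space, then
$d\ge2$; we take this vector as $v_1$, and we include it in $R$ whenever
$B\neq\emptyset$. In all cases $R$ omits a non-constant $v_i$, and this vector has
$M_i\ge\width(A)/2$. With the representation (\ref{gauge}), each minor on the
right is at most $d!\,(\|w\|/D)\prod_{i\in R}M_i\le2(d!)^2\|w\|/\width(A)$ in absolute value.
\end{proof}

\begin{cor}
\label{three}
Let $\LL=\ker(A)\cap\zz^n$ and $\beta(w)=\max\{\|w\|,K(d)\|w\|_\flat\}$.
Then $\gap(A,c)\le\beta(c)$, and $w(g)\le\beta(w)$ for all $w$ and all $g$ in the Graver basis.
For $x^*$ as in Theorem \ref{wide}(c), there is an optimal $z$ with
$w(x^*-z)\le\beta(w)$ for all $w$.
\end{cor}

\begin{proof}
Suppose that $y\in\LL_\rr$ and $w(y)>\beta(w)$. Then $\beta(w)>0$.
After scaling and sign changes, Theorem \ref{lattice} gives $x\in\LL$ with
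$$ x_jy_j\ge0,\quad |x_j|\le\lceil|y_j|\rceil\quad\hbox{for all } j,
\qquad 0<w(x)\le\beta(w). $$
For $y=g$ this contradicts the definition of the Graver basis.

Now let $y=x^*-z$, where $x^*$ and $z$ are optimal for the relaxation and for
(\ref{ip}). Then $z+x$ is feasible for (\ref{ip}). For $w=-c$ this contradicts
the optimality of $z$, so the gap is at most $\beta(c)$. Finally, let $x^*$ be a vertex with
basis $B$, and choose an optimal $z$ that minimizes $\sum_{j\notin B}z_j$.
Since $x^*-\varepsilon x$ is feasible for the relaxation for small $\varepsilon>0$, we have
$c\cdot x\le0$. Thus $z+x$ is optimal. Outside $B$ the vector $x$ is nonpositive and
nonzero, which contradicts the choice of $z$.
\end{proof}

\noindent
{\sl Proof of Theorems \ref{wide} and \ref{general}:}
Theorem \ref{general} follows from Lemma \ref{norms} and Corollary
\ref{three}. If $\width(A)\ge W(d):=2(d!)^2K(d)$, then
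$\beta(w)=\|w\|\le\Delta(A,w)$ for all $w$. Since $\Delta(A,\cdot)$ is the
support function of the centrally symmetric polytope $\CC(A)$, Theorem
\ref{wide} follows as well. \hfill $\Box$

\section{Nearly extremal costs are nearly integral}

A nonnegative vector $y\in\LL_\rr$ is \emph{indecomposable} if no $x\in\LL$
other than $0$ and possibly $y$ satisfies $0\le x\le y$. The \emph{mass} of an element
$a\in\Gamma$ is the sum of the $y_j$ with $a_j=a$. Part (a) of the next lemma
is the Steinitz argument of \cite{DGS,EW}. Part (b) combines it with a count of
subset sums, in the spirit of \cite{ES}.

\begin{lemma}
\label{few}
Let $y$ be indecomposable, with at most $C$ non-integer coordinates.
\begin{itemize}
\item[(a)] $\|y\|_1\le C'D$, where $C'$ depends only on $d$ and $C$.
\item[(b)] For each $\eta>0$ there is $T=T(d,C,\eta)$ such that the total mass
outside some $T$ elements of $\Gamma$ is at most $\eta D$.
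\end{itemize}
\end{lemma}

\begin{proof}
Use the maximum norm on $\Gamma\otimes\rr$ with respect to a basis of index $D$.
Each $a_j$ has norm at most $1$, and at most $(2\rho+1)^dD$ elements of $\Gamma$
have norm at most $\rho$. Let $S$ be the multiset containing $\lfloor y_j\rfloor$
copies of $a_j$ for each $j$. Fix $k\ge1$, and take a maximal family of $q$ disjoint
$k$-element subsets of $S$, each of which has $2^k$ distinct subset sums.
These subsets and the remaining single elements are the \emph{blocks} of $S$.

The block sums, together with the at most $C$ nonzero vectors
$(y_j-\lfloor y_j\rfloor)a_j$, add up to zero in $\Gamma\otimes\rr$. By the Steinitz lemma
\cite{GS}, the blocks can be ordered so that all partial sums have norm at most
$dk+C$. Consider the submultisets consisting of a proper subset of one block
and all earlier blocks. Their sums in $\Gamma$ are distinct. For the same block
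this holds by construction. For different blocks the two submultisets
are nested, so it follows from indecomposability. Hence
$$ q\,(2^k-1)\ \le\ \bigl(2(d+1)k+2C+1\bigr)^d\,D . $$
For $k=1$ this gives (a), as at most one element of $S$ is zero.
For large $k$ it gives $qk\le\eta D$. Among the remaining elements, choose a
maximal subset with distinct subset sums. It has size less than $k$, and every
remaining element is a combination of its members with coefficients
$0,\pm1$. So (b) holds with $T=3^k+C$.
\end{proof}

We now consider sequences of instances in which the corank is fixed and $n$ may vary.
The index of the sequence is suppressed. Estimates written with $O$ and $o$ are
uniform in the column $j$, and we pass to subsequences freely.
A functional is \emph{integral} if it maps $\LL$ into $\zz$.
A nonnegative integer vector $x$ is \emph{admissible} for $y$ if
$x\le\lceil y\rceil$, except that $x_j=1$ is allowed for one column $j$ with $y_j=0$.

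The following proposition is analogous to the description of long zero-sum-free
sequences in cyclic groups by Savchev and Chen \cite{SC}.

\begin{prop}
\label{structure}
Consider a sequence of triples $(\LL,w,y)$, where $\LL$ has corank $d$, and
$y\in\LL_\rr$ is nonnegative with $O(1)$ non-integer coordinates. Assume:
\begin{itemize}
\item[{\rm (H1)}] $\|w\|\le1+o(1)$, $\ \|w\|_\flat=o(1)$, and $w(y)\ge1-o(1)$.
\item[{\rm (H2)}] For some $\varepsilon=o(1)$, no $x\in\LL$ admissible for $y$ has
$\varepsilon<w(x)<1-\varepsilon$.
\end{itemize}
Then, along a subsequence, $\|w\|\to1$, and there are an integral functional $f$,
a number $\lambda\to1$, a vector $t\in\rr^n$, and $y^0\in\LL_\rr$ with
$0\le y^0\le y$, such that $w(x)=\lambda f(x)+t\cdot x$ on $\LL_\rr$ and
$$ \|t\|_\infty\to0,\qquad w(y^0)\to1,\qquad
\sum_j|t_j|\,\lceil y^0_j\rceil\to0 . $$
\end{prop}

\begin{proof}
We use induction on $d$. The induction hypothesis is needed only in Step 5,
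which does not occur for $d=0$.

\medskip\noindent
{\sl Step 1: Normalization.}
By repeatedly subtracting minimal nonnegative lattice vectors, write $y$ as a sum of
indecomposable lattice vectors and one indecomposable remainder.
Suppose that all summands have $w\le1-\gamma$, for a constant $\gamma\in(0,1)$.
The values of the lattice summands add up to at least $\gamma-o(1)$.
The first partial sum with value at least $\gamma/2$ then has value at most
$1-\gamma/2$, against (H2). So some summand has $w\ge1-o(1)$, and we
replace $y$ by it. If $w(y)>1$, we further replace $y$ by a vertex of
$\{x\in\LL_\rr:0\le x\le y,\ w(x)=1\}$. This creates at most $d+1$ new
non-integer coordinates. Now $y$ is indecomposable, $w(y)\to1$, and the hypotheses
still hold. By (\ref{gauge}) and Lemma \ref{few},
\begin{equation}
\label{size}
(1-o(1))\,D\ \le\ \|y\|_1\ =\ O(D).
\end{equation}

\medskip\noindent
{\sl Step 2: Bounded $D$.}
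Suppose that $D$ is constant. If $d\ge1$, the choice $B=\emptyset$ gives
$w(y)\le\|w\|_\flat\|y\|_1=o(1)$, which is false. So $d=0$ and $|\Gamma|=D$.
The vector $\lceil y\rceil$ is a sum of $O(1)$ unit vectors. We may assume that their
weights converge. Each limit is at most $1/D$, so at least $D$ limits are
positive. Take $D$ such unit vectors. Some nonempty subcollection sums to
zero in $\Gamma$, and by (H2) any such subcollection has limit weight at least $1$.
Thus it is the whole collection, and each weight tends to $1/D$. In particular $\|w\|\to1$.

In any order, the proper partial sums of these $D$ elements are distinct, so
they exhaust $\Gamma$. Swapping the first two elements therefore shows that they are
equal. Hence all $D$ elements equal one generator $a$ of $\Gamma$.
Let $j$ be any other column, with $a_j=-ia$ and $0\le i\le D$. If $a_j=0$, take
$i=0$ for $w_j\ge0$ and $i=D$ for $w_j<0$. Adding $i$ of the chosen unit vectors to $e_j$ gives an
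admissible lattice vector with value in $[-o(1),1+o(1)]$. By (H2), $w_j+i/D$
is within $o(1)$ of an integer. This also holds for the chosen columns.
Let $f_j$ be the element of $-i/D+\zz$ nearest to $w_j$. Then
$f(x)=\sum f_jx_j$ is integral, and we can take $\lambda=1$, $t_j=w_j-f_j$ and $y^0=y$.

From now on $D\to\infty$.

\medskip\noindent
{\sl Step 3: Heavy elements.}
Order the elements of $\Gamma$ by decreasing mass. We may assume that, for each
$k$, the $k$-th mass divided by $D$ converges. Call the $k$-th element
\emph{heavy} if the limit is positive. By (\ref{size}) and Lemma \ref{few}(b),
heavy elements exist, and for each $\eta>0$ finitely many of them carry all
but $\eta D$ of the mass. We may also assume that each fixed finite set $B$ of heavy
elements is eventually dependent or eventually independent, and that in the latter case
$\ind(B)/D$ converges. A \emph{heavy basis} is a maximal independent set of
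heavy elements. There are two cases.
\begin{itemize}
\item[I.] Some heavy basis $B_0$ has $\lim\,\ind(B_0)/D>0$.
\item[II.] Every heavy basis has index $o(D)$. Here we fix any heavy basis $B_0$.
\end{itemize}

For a fixed finite set $H\supseteq B_0$ of heavy elements, let
$\LL_H\subset\zz^H$ be the lattice of relations among them. Its nonzero maximal minors
are $\pm[\langle H\rangle:\langle B\rangle]$ for the heavy bases $B\subseteq H$,
and this index is at most $\ind(B)$. In Case II the lattice $\MM:=\LL_H$ therefore has
covolume $o(D)$. In Case I, if $\LL_H$ has rank $k\ge1$, apply Minkowski's theorem
to its dual. This gives a surjection $f:\LL_H\to\zz$ whose kernel $\MM$ has
covolume $O(D^{1-1/k})=o(D)$. If $k=0$, put $\MM=0$, with covolume $1$.

We now let $H$ grow along the sequence so that it eventually contains each
heavy element. Let $m$ be the smallest mass in $H$. We let $H$ grow so slowly that
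$|H|\cdot{\rm covol}(\MM)=o(m)$. The mass outside $H$ is $o(D)$.
The circuits of $\MM$ span $\MM_\rr$, and their entries are at most ${\rm covol}(\MM)$.
This has two consequences, the second because $y$ is indecomposable.
\begin{itemize}
\item[(P1)] Every point of $\MM_\rr$ is within $\ell_\infty$-distance $o(m)$ of $\MM$.
\item[(P2)] The space $\MM_\rr$ contains no nonzero nonnegative vector.
\end{itemize}

Next we merge columns. For each $a\in H$, among the columns $j$ with $a_j=a$
and $y_j>0$, keep one with the largest $w_j$. Give it the whole mass of $a$,
and delete the others. This preserves $\Gamma$, $D$ and (H1), since $w(y)$ can
only increase. We identify $H$ with the set of kept columns, and write $N$ for the
set of all other remaining columns. Thus $\|\lceil y_N\rceil\|_1=o(D)$.

Call a lattice vector $x$ of the merged instance \emph{central} if $x_N$ is
admissible for $y_N$ and $x_a=(\theta+o(1))y_a$ for all $a\in H$, where
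$\theta\in(0,1)$ is bounded away from $0$ and $1$.
\begin{itemize}
\item[(P3)] No subsequence has central vectors.
\end{itemize}
Indeed, in the instance before merging, we can realize $x_a$ by choosing $x_a$ of the
$\sum_{a_j=a}\lfloor y_j\rfloor$ available unit vectors. Exchanging one of them
changes the weight by $O(1/D)$, so some choice has weight within $O(1/D)$
of the average over all choices. Since $|H|=o(D)$, we get an admissible lattice vector
with value $\theta+o(1)$, against (H2).

In Steps 4 and 5 we prove the conclusion for the merged instance, together with
\begin{equation}
\label{extra}
w(y)\to1\qquad\hbox{and}\qquad\sum_{a\in H}|t_a|\,y_a\to0 .
\end{equation}
This suffices. Merging increased $w(y)$ by $\sum_j(w_a-w_j)y_j$, where $a=a_j$ and the sum
is over the merged columns. By (\ref{extra}) this sum tends to zero, and $0\le w_a-w_j=O(1/D)$.
Pull back $f$ along the merging map, put $t_j=t_a-(w_a-w_j)$, and distribute
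$y^0_a$ in proportion to the $y_j$. Over the merged columns we get
$\sum|t_j|\lceil y_j\rceil\to0$, because only $O(1)$ of the $y_j$ are non-integers.

We need one more piece of notation. Let $\LL'\subset\zz^N$ be the projection of $\LL$.
Its group is $\Gamma/\langle H\rangle$, and its corank is $d-|B_0|$. Each
$x\in\LL'_\rr$ has a unique lift $(\varphi(x),x)\in\LL_\rr$ such that
$\varphi(x)\in\rr^H$ is supported on $B_0$.

\medskip\noindent
{\sl Step 4: Case I.}
If $|B_0|<d$, then $w(y)\le\|w\|_\flat\|y\|_1/\ind(B_0)=o(1)$. So $B_0$ is a
basis. For $j\in N$, the vector $u^j=(\varphi(e_j),e_j)$ has entries at most
$D/\ind(B_0)=O(1)$ in absolute value. Hence $y'=y_H-\varphi(y_N)$ lies in $(\LL_H)_\rr$ and satisfies
$y'_a=(1+o(1))y_a$ and $w(y')=w(y)+o(1)$. In particular $\LL_H\neq0$, so $f$ is defined.

By (P2), $f$ has constant sign on the nonzero nonnegative vectors of $(\LL_H)_\rr$.
We may take this sign positive. Every nonnegative circuit $r$ of $\LL_H$ then has
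$f(r)\ge1$ and $w(r)\le\|w\|$. By Farkas' lemma there is $s\in\rr^H_{\ge0}$ with
$$ \|w\|\,f(x)-w(x)\ =\ s\cdot x\qquad\hbox{on }(\LL_H)_\rr . $$
Suppose that $f(y')\ge1+\gamma$ for a constant $\gamma>0$. Then $f(\theta y')$ is an
integer for some $\theta\in(0,1)$ bounded away from $0$ and $1$. By (P1) there is
a central vector near $\theta y'$, against (P3). So $f(y')\le1+o(1)$.
It follows that $\|w\|$, $f(y')$, $w(y')$ and $w(y)$ all tend to $1$, and that
$s\cdot y_H\to0$.

Decomposing $y'$ into circuits, we find a circuit $r$ of $\LL_H$ with
$w(r)\ge1-o(1)$. Its support lies in some $B\cup j\subseteq H$ with $B$ a basis. The index in
(\ref{mult}) must be $1$, so $\langle H\rangle=\Gamma$. Thus, for each $j\in N$,
there is $x^j\in\LL$ with $x^j_N=e_j$. Adding a vector of $\LL_H$, we can arrange that
$\theta_j:=f(x^j-u^j)$ lies in $[-1/2,1/2]$. Extend $f$ to an integral functional
on $\LL$ by setting $f(x^j)=0$. Then $f(u^j)=-\theta_j$.

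If $\theta\equiv\theta_j \pmod 1$, then $u^j+\theta y'/f(y')$ lies in $\LL+\MM_\rr$.
So (P1) and (P3) force $\max_j|\theta_j|\to0$. Put $\lambda=\|w\|$, and define
$$ t_a=-s_a\quad(a\in H),\qquad
t_j=w(u^j)+\lambda\theta_j+s\cdot\varphi(e_j)\quad(j\in N). $$
The identity $w=\lambda f+t\cdot x$ holds on $\LL_H$ and on each $u^j$, hence on $\LL_\rr$.
Also $\|t\|_\infty\to0$. For $y^0$ take a multiple $(1-o(1))y'\le y$. This proves the
conclusion and (\ref{extra}).

\medskip\noindent
{\sl Step 5: Case II.}
By (P2), the vector $y_H-\varphi(y_N)\in(\LL_H)_\rr$ is not strictly positive.
So $B_0\neq\emptyset$ and
\begin{equation}
\label{big}
\|\varphi(y_N)\|_\infty\ \ge\ \min_{a\in B_0}y_a\ \ge\ \gamma D
\end{equation}
for a constant $\gamma>0$. In particular, $\LL'$ has corank less than $d$.
We shall use the following fact.
\begin{itemize}
\item[(P4)] No $x\in\LL'$ admissible for $y_N$ satisfies
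$\varphi(x)=\theta\varphi(y_N)+o(D)$ with $\theta\in(0,1)$ bounded away from $0$ and $1$.
\end{itemize}
Indeed, such an $x$ has the real lift $\theta y_H+\varphi(x)-\theta\varphi(y_N)$.
It also has an integer lift. By (P1) it would have a central lift.

Let $\Phi$ be the largest of the norms $\|\varphi_a\|$, $a\in B_0$, taken in $\LL'$,
and let it be attained at $a=i$. We claim that $\Phi/D$ is bounded away from zero.
Suppose that $\Phi=o(D)$. Take a vertex $p$ of
$\{p\in\LL'_\rr:0\le p\le y_N,\ \varphi(p)=\varphi(y_N)/2\}$. It has $O(1)$
non-integer coordinates. Let $x\in\LL'$ be maximal with $0\le x\le p$.
Then $p-x$ is indecomposable, so Lemma \ref{few}(a) and (\ref{gauge}) give
$\varphi(p-x)=O(\Phi)$. This contradicts (P4), and the claim follows.

Let $B\subseteq H$ be a heavy basis, and let $B'\subseteq N$ be independent for $\LL'$.
The surjection $\Gamma/\langle B\cup B'\rangle\to\Gamma/\langle H\cup B'\rangle$ has
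finite kernel. So the index of $B'$ for $\LL'$ is at most the index of $B\cup B'$ for $\LL$.
We obtain:
\begin{itemize}
\item[(P5)] If a flat vector of $\LL'$ is lifted using only the columns $B$, the
result is flat. If a determinantal circuit is lifted in this way, the result is a
determinantal circuit multiplied by a number in $(0,1]$.
\end{itemize}
Apply (P5) to $B_0$ and a determinantal circuit attaining $\Phi$. Its $i$-th entry shows
that there is a basis $B^*$, with $B^*\cap H=B_0\setminus i$, such that
$\Phi\le\ind(B^*)\le D$. All columns have coordinates $O(1)$ in this basis.
Expanding $(\varphi(x),x)$ in the vectors $r^{B^*,j}$, we get
\begin{equation}
\label{parallel}
\varphi_a(x)\ =\ \kappa_a\,\varphi_i(x)+\sum_{j\in N}\kappa_{aj}x_j
\qquad(a\in B_0,\ x\in\LL'_\rr),
\end{equation}
where all coefficients are $O(1)$. By (\ref{big}), $|\varphi_i(y_N)|/D$ is therefore bounded
away from zero. Define
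$$ \psi(x)\ =\ \varphi_i(x)/\varphi_i(y_N). $$
Then $\psi(y_N)=1$ and $\|\psi\|=O(1)$. If $\|x\|_1=o(D)$ and $\psi(x)=O(1)$, then
(\ref{parallel}) gives
\begin{equation}
\label{line}
\varphi(x)\ =\ \psi(x)\,\varphi(y_N)+o(D).
\end{equation}
By (P4), the triple $(\LL',\psi,y_N)$ satisfies (H2).

To check (H1), put $\Pi(x)=\{z\in\rr^H_{\ge0}:(z,x)\in\LL_\rr\}$. By (P2) this is a
polytope, and its vertices are lifts using heavy bases. Let $z^*$ maximize
$w(z,y_N)$ over $\Pi(y_N)$, with value $\omega\ge w(y)$.
Applying (\ref{gauge}) to $\psi(y_N)=1$ shows that $D(\LL')=o(D)$. So (\ref{line}) holds
for all determinantal circuits and flat vectors $x$ of $\LL'$. If $\psi(x)$ is
positive and bounded away from zero, then
$$ z\ =\ \psi(x)\,\frac{y_H+z^*}{2}+\varphi(x)-\psi(x)\,\varphi(y_N) $$
lies in $\Pi(x)$, since the correction is $o(D)$ and supported on $B_0$. By
(\ref{gauge}) we have $w(z,x)=\psi(x)(w(y)+\omega)/2+o(1)$. Bounding $w$ at the
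vertices of $\Pi(x)$ by (P5), we obtain
\begin{equation}
\label{compare}
\psi(x)\,\frac{w(y)+\omega}{2}\ \le\
\begin{cases}\|w\|+o(1)&\hbox{for determinantal circuits $x$,}\\
\|w\|_\flat+o(1)&\hbox{for flat vectors $x$.}\end{cases}
\end{equation}
Hence $\|\psi\|\le1+o(1)$ and $\|\psi\|_\flat=o(1)$.

By induction, $\|\psi\|\to1$, and we have $\psi=\lambda'f'+t'\cdot x$ and a vector $p^0\le y_N$
as in the proposition. Now (\ref{compare}) shows that $w(y)$, $\omega$ and $\|w\|$ tend to $1$.
By linear programming duality there are $s\in\rr^H_{\ge0}$ and a functional
$w'$ on $\LL'_\rr$ with
$$ w(x)\ =\ w'(x_N)-s\cdot x_H\quad\hbox{on }\LL_\rr,\qquad w'(y_N)=\omega . $$
Thus $s\cdot y_H=\omega-w(y)\to0$, and $s_a=o(1/D)$ for $a\in B_0$.
Evaluate this identity on $(\varphi(x),x)$ and use (\ref{parallel}). We get
$$ w'(x)\ =\ \sum_{j\in N}w_jx_j+\sum_{a\in B_0}(w_a+s_a)\varphi_a(x)
\ =\ \omega'\psi(x)+t''\cdot x $$
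for some number $\omega'$ and some $t''$ with $\|t''\|_\infty=O(1/D)$. Setting $x=y_N$ shows that $\omega'\to1$.

Put $f(x)=f'(x_N)$, $\lambda=\omega'\lambda'$, $t_H=-s$ and $t_N=\omega't'+t''$.
By (\ref{line}), $p^0$ has a lift with coordinates $(1+o(1))y_a$ on $H$. We multiply
this lift by a factor $1-o(1)$ to obtain $y^0\le y$. Then $\|y-y^0\|_1=o(D)$, so
$w(y^0)\to1$. The remaining assertions, and (\ref{extra}), follow from $s\cdot y_H\to0$,
from $\|\lceil y_N\rceil\|_1=o(D)$, and from the properties of $t'$.
\end{proof}

\section{Rounding by linear programming}

A \emph{box section} is a polytope $\{x\in\LL_\rr:l\le x\le u\}$ with $l,u\in\zz^n$.
The next lemma says that a dual multiplier larger than $1/2$ forces an integral optimum.

\begin{lemma}
\label{slope}
Let $\|w\|\le1$, let $f$ be integral, let $Q$ be a box section, and let
$\tau\in\zz$. Suppose that $Q\cap\{f=\tau\}$ is nonempty, and let $\mu$ be the maximum of
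$w$ on it. If some $z\in Q$ satisfies
$$ w(z)-\mu\ >\ \tfrac12\,\bigl(f(z)-\tau\bigr)\ >\ 0, $$
then the maximum $\mu$ is attained at a point of $\LL$.
\end{lemma}

\begin{proof}
The linear program defining $\mu$ has $d+1$ independent equations. Take an optimal
basis $J$, with vertex $x$. On $\LL_\rr$ we have $w=\nu f+\sum_{j\notin J}\rho_jx_j$,
where $\nu$ is the multiplier of $f=\tau$ and the $\rho_j$ are the reduced costs.
For $j\notin J$, the coordinate $x_j$ lies at a bound that maximizes $\rho_jx_j$.
So $w-\nu f\le\mu-\nu\tau$ on $Q$, and the point $z$ shows that $\nu>1/2$.

The set $J$ has the form $B\cup j$ for a basis $B$. The vector $r^{B,j}$ has
$f(r^{B,j})\ne0$ and $\nu|f(r^{B,j})|=|w(r^{B,j})|\le1$. Hence $f(r^{B,j})=\pm1$.
By (\ref{mult}) this forces $\langle J\rangle=\Gamma$. As $x$ is integral outside $J$,
some $x'\in\LL$ agrees with $x$ there. Then $x-x'=\alpha r^{B,j}$, where
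$\alpha=\pm(\tau-f(x'))$ is an integer. So $x\in\LL$.
\end{proof}

\noindent
{\sl Proof of Theorem \ref{lattice}:}
Suppose that there is a sequence of counterexamples with $\|w\|_\flat\to0$.
Replace $y$ by a vertex of minimal support of the polytope
$\{x\in\LL_\rr:0\le x\le\lceil y\rceil,\ w(x)=1\}$, and delete the columns outside
that support. We still have counterexamples, and we may assume that the corank is a constant $d$.
Now $y$ is strictly positive and has at most $d+1$ non-integer coordinates. Every nonnegative
circuit $r$ has $w(r)>0$, since otherwise we could subtract a multiple of $r$ and
rescale to get a smaller support.

Proposition \ref{structure} applies, and gives $f,\lambda,t,y^0$. We have $f(y^0)\to1$ and
$$ \sigma\ :=\ \|t\|_\infty+\sum_j|t_j|\lceil y^0_j\rceil\ \to\ 0 . $$

\smallskip\noindent
{\sl The slice $f=0$.}
Suppose that a nonnegative circuit $r$ has $f(r)\le0$. Let $u$ be the coordinatewise
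maximum of $\lceil y^0\rceil$ and the indicator vector of the support of $r$.
Then $u\le\lceil y\rceil$. On the box section $Q$ with bounds $0$ and $u$ we have
$|w-\lambda f|\le(d+2)\sigma$. The vector $f(y^0)r-f(r)y^0$ is nonnegative and has $f=0$
and $w>0$. A small positive multiple of it lies in $Q$. So the maximum $\mu$ of $w$
on $Q\cap\{f=0\}$ satisfies $0<\mu\le(d+2)\sigma$. By Lemma \ref{slope} with $z=y^0$,
it is attained at a point of $\LL$. This is impossible in a counterexample.

Thus, far along the sequence, all nonnegative circuits have $f(r)\ge1\ge w(r)$. Hence
\begin{equation}
\label{dominate}
0\ <\ w(x)\ \le\ f(x)\qquad\hbox{for all nonzero nonnegative } x\in\LL_\rr .
\end{equation}

\smallskip\noindent
{\sl The slice $f=1$.}
By (\ref{dominate}) we have $f(y)\ge1$. Put $y^1=y^0/2$. The polytope
$$ \{\,z\in\LL_\rr\ :\ 0\le z\le y-y^1,\ f(z+y^1)=1\,\} $$
contains a multiple of $y-y^1$, so it has a vertex $z$. Let $Q$ be the box section with
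bounds $l=\lfloor z\rfloor$ and $u=\lceil z+y^1\rceil\le\lceil y\rceil$.
On the support of $y^0$ we have $u_j-l_j\le2\lceil y_j^0\rceil$. Outside it,
$z$ has at most $2d+2$ non-integer coordinates. So $w-\lambda f$ varies by $O(\sigma)$ on $Q$.

Both $z$ and $z+y^1$ lie in $Q$, and $1-f(z)\to1/2$. The minimum of $w$ on
$Q\cap\{f=1\}$ therefore exceeds $w(z)$ by $1/2+o(1)$. Apply Lemma \ref{slope} to
$-w$ and $-f$, with $\tau=-1$. It gives $x\in\LL\cap Q$ with $f(x)=1$. By (\ref{dominate})
we have $0<w(x)\le1$, which is the final contradiction. \hfill $\Box$

\section{Worst cases and an application to statistics}

Let $h(k)$ be the largest determinant of a $k\times k$ matrix with entries in $[-1,1]$.
Thus $h(k)\le k^{k/2}$, with equality exactly when a Hadamard matrix of order $k$ exists.
For matrices with entries at most $M$ in absolute value, the Steinitz lemma gives the
$\ell_1$-proximity bound $d(2dM+1)^d$ \cite{EW}. We can now identify the true leading term.

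\begin{cor}
\label{hadamard}
Fix $d$. Let $A$ range over the integer matrices with $d$ rows, rank $d$, any number of columns,
and entries in $[-M,M]$. As $M\to\infty$, each of the following has supremum
$(h(d+1)+o(1))M^d$:
\begin{itemize}
\item $\gap(A,c)$, for $\|c\|_\infty\le1$;
\item the $\ell_1$-norm of a Graver basis element;
\item the $\ell_1$-distance from an optimal vertex of the relaxation to a nearest
optimal solution of a feasible program (\ref{ip}).
\end{itemize}
For the $\ell_\infty$-norm, the last two suprema are $(h(d)+o(1))M^d$.
For large $M$, the upper bounds hold without the terms $o(1)$.
\end{cor}

\begin{proof}
If $\|w\|_\infty\le1$, then $\Delta(A,w)\le h(d+1)M^d$ and $\delta(A,w)\le d!\,M^{d-1}$.
Also $\Delta(A,e_j)\le h(d)M^d$. So the upper bounds follow from Lemma \ref{norms} and
Corollary \ref{three}.

For the lower bounds, take a matrix $\binom{E}{c}$ that attains $h(d+1)$.
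By \cite{ElW}, a $d\times(d+1)$ integer matrix has coprime maximal minors with
positive limiting probability, when its entries are drawn from intervals of growing
common length whose endpoints are polynomially bounded in that length. Hence there is such a
matrix $A=ME+o(M)$ with entries in $[-M,M]$. Its kernel lattice is generated by a
determinantal circuit $g$, and $\|g\|_1\ge|c\cdot g|=(h(d+1)+o(1))M^d$.

After permuting columns and changing the signs of $g$ and $c$, assume that $g_1=\|g\|_\infty$ and $c\cdot g>0$. Put
$z_1=g_1-1$ and $z_j=|g_j|$ for $j>1$. For $b=Az$, the unique optimal solutions of
(\ref{ip}) and its relaxation are $z$ and $z-(1-1/g_1)g$. This gives all three lower bounds.
For the $\ell_\infty$-norm, take $c=\pm e_1$ and let the last $d$ columns of $E$ attain $h(d)$.
\end{proof}

\begin{rmk}
The second item is the Davenport constant of the box $[-M,M]^d\cap\zz^d$, that is,
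the largest length of a minimal zero-sum sequence in it. Its order of growth was
studied by Plagne and Tringali \cite{PT}.
\end{rmk}

We finish with the disclosure problem of \cite[\S 4]{HS}, for numerical data.
Let $P\subset\rr^k$ be a convex body. Suppose that each member of a population has
$k$ integer attributes, forming a point of $MP$. An agency releases the size of the
population and the total of each attribute. The corresponding matrix $A_M$ has the columns
$(1,p)$ for $p\in MP\cap\zz^k$. The sharp bounds on the count in cell $j$ are
given by (\ref{ip}) with $c=\pm e_j$. The Graver basis connects all populations with the same
released data, and the \emph{degree} of an element $g$ is $\|g\|_1/2$.

Let $V_i(P)$ be $k!$ times the largest volume of the convex hull of $i$ points of $P$.

\begin{cor}
Fix $P$. For all sufficiently large $M$, and for all released data, linear programming
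gives the upper and lower bound on each cell count with error at most $V_{k+1}(P)M^k$.
The largest degree in the Graver basis of $A_M$ is at most $V_{k+2}(P)M^k$ for large $M$, and it is
asymptotic to this number.
\end{cor}

\begin{proof}
The set $MP$ contains lattice cubes of growing size, so $\width(A_M)\to\infty$ and
Theorem \ref{wide} applies. The first claim follows from
$\Delta(A_M,e_j)\le D(A_M)\le V_{k+1}(P)M^k$. The positive entries of a determinantal circuit
on $k+2$ points are the normalized volumes of the simplices in a triangulation of their
convex hull. So its degree is the normalized volume of that hull, and
Theorem \ref{wide}(b) gives the upper bound. By \cite{ElW} we can choose $k+2$ lattice points of
$MP$, within $o(M)$ of an extremal configuration, whose differences generate $\zz^k$.
Their determinantal circuit is a primitive vector of minimal support, so it lies in the Graver basis.
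\end{proof}

\end{document}
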